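# Rational Superinvariants Capture the Tails: Inference for Communicating Counter Loops with Exponential Runtime Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** An occupation superinvariant bounds the output distribution of a probabilistic loop, and a rational generating function can represent it finitely. We determine when such a superinvariant exists and how tight it can be. Our loops have any number of counters, which change by bounded amounts and are tested against constants or modulo constants. We assume a piecewise geometric prior and a *communicating* loop: every running state can reach every other in time linear in their distance.

For these loops, a rational superinvariant of finite mass exists if and only if the runtime has an exponential tail. In that case, for every $\varepsilon>0$, an algorithm computes rational lower and upper bounds on the posterior that differ by a factor of at most $(1+\varepsilon)^{1+|s|}$ at every state $s$. The exact tail decay rate of each counter is therefore computable. The existence criterion and the computation of decay rates also allow write-only counters. The factor cannot be improved to a constant, and without communication the decay rate is not computable.

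## 1 Introduction

A probabilistic loop turns a prior distribution on program states into a posterior. The posterior often has infinite support, and much of its interest lies in the tail, which describes overflows, long runs and other rare failures. Unrolling the loop finitely often does not determine how fast this tail decays. For that one needs an invariant.

**Occupation Invariants.** The *occupation measure* $\mathrm{OM}$ of a loop gives the expected number of visits to each state at the loop header [17]. On the states that violate the guard, it equals the posterior. Let $g$ be the prior and $\hat P$ the kernel of one guarded iteration. A measure $I$ with
$$g+I\hat P\le I$$
is called a *superinvariant*. It satisfies $\mathrm{OM}\le I$, and if its mass is finite, so is the expected runtime.

Haase et al. [11] automate this principle by searching for rational generating functions that solve $g+I\hat P=I$. Yang et al. [18] remove the need to test the candidate's coefficients for positivity. Both methods need an exact rational solution to exist.

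**Exact Closed Forms Are Often Unavailable.** Consider the following loop, started with $f=0$ and $x_1=x_2=1$.

```
while (f = 0 and x1 > 0 and x2 > 0) {
    do one of  x1++, x1--, x2++, x2--, f := 1,  each with probability 1/5
}
```
*Program 1. A random walk in the quadrant.*

Its posterior is not rational, and no rational function approximates it within a constant factor (Proposition 2). A superinvariant only has to satisfy an inequality, which leaves more room and suggests the following question.

> **Problem statement:** Which loops have a rational superinvariant of finite mass? Can one always be computed whose tails decay almost as fast as those of the posterior?

**Contributions.** We answer both questions for communicating loops with bounded counter updates and piecewise geometric priors, in any dimension. Section 2 defines these terms.

1. A rational superinvariant of finite mass exists *exactly* when the runtime has an exponential tail (Theorem 2).
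2. For such loops and every $\varepsilon>0$, we compute a rational superinvariant $B$ and a rational measure $A$ with
$$A(s)\le \mathrm{OM}(s)\le B(s)\le(1+\varepsilon)^{1+|s|}A(s)\qquad\text{for all states }s,$$
where $|s|$ is the sum of the counters (Theorem 3).
3. For such loops, the tail decay rate of each counter is computable. Every geometric tail bound with a larger base is proved by some rational superinvariant (Theorem 4).

Results 1 and 3 also allow write-only counters, such as an iteration count. The algorithms work by enumeration, and we give no complexity bound.

**Proof Idea.** Communication makes $\log\mathrm{OM}$ a Lipschitz function, up to a bounded error. We want to replace it by a piecewise linear function, because exponentiating a rounded piecewise linear function gives a rational series. Ordinary approximation would destroy inductiveness, since the loop behaves differently near each face of the orthant and a run may switch between faces arbitrarily often. We show that, up to an arbitrarily small loss, inductiveness depends only on the slopes of the function along each face. We then approximate it while preserving these slopes on all faces at once.

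**Outline.** Section 2 fixes the model and Section 3 introduces checkable certificates. Section 4 proves the approximation theorem. Section 5 establishes the existence criterion, and Section 6 gives the inference algorithms and their limits. Section 7 covers related work, and Section 8 lists open questions.

## 2 Preliminaries

Logarithms have base 2, and $|\cdot|$ is the $\ell^1$-norm. For $J\subseteq\{1,\dots,d\}$, the vector $x_J$ is $x$ with its coordinates outside $J$ set to zero. The *face* $F_J$ is $\{x_J: x\in\mathbb R_{\ge0}^d\}$. *Homogeneous* means $f(cx)=cf(x)$ for all $c\ge0$. The letter $C$ denotes constants that may change from line to line.

### 2.1 Counter Loops

A *counter loop* has finitely many control variables with finite ranges and $d\ge1$ counters ranging over $\mathbb N$. Its atomic statements assign a constant to a control variable, add a constant to a counter, or decrement a counter (with no effect at $0$). The body combines them by sequencing, conditionals and probabilistic choices with rational biases. Guards are Boolean combinations of control tests, tests $x_i<n$ and tests $x_i\equiv a \pmod n$.

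This is a Turing-complete fragment of the language ReDiP [3], extended with the modulo guards of [11]. It excludes counter resets and i.i.d. sums.

We write states as $s=(q,x)$ and $t=(q',y)$ in $Q\times\mathbb N^d$. Norms and functions on $\mathbb R^d_{\ge0}$ are applied to states through their counters, so $|s-t|=|x-y|$ and $f(s)=f(x)$.

Let $R$ be the set of *running* states, those that satisfy the loop guard. Let $\hat P$ be the one-iteration kernel, with zero rows outside $R$, and let $P$ be its restriction to $R\times R$. Taking a large multiple of all moduli gives an integer $T\ge1$ with two properties.

- **(L1)** $\hat P(s,t)>0$ implies $|s-t|\le T$.
- **(L2)** If $x_i\ge T$, then $s\in R$ iff $s+Te_i\in R$, and $P(s+Te_i,t+Te_i)=P(s,t)$ for all $t$. The same identity holds for $\hat P$.

Let $p$ be the least positive entry of $\hat P$. At most $\Lambda(n)=|Q|(2nT+1)^d$ states lie within distance $nT$ of a given state.

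The prior $g$ is a probability distribution on $R$; mass outside $R$ would simply be returned unchanged. The number $\tau$ of iterations satisfies $\Pr[\tau>n]=|gP^n|$. The runtime has an *exponential tail* if this is $O(r^{-n})$ for some $r>1$. Put
$$M_r=\sum_{n\ge0}r^n gP^n,\qquad M=M_1 .$$
The *extension* of a measure $\mu$ on $R$ equals $\mu$ on $R$ and $\mu\hat P$ outside $R$. The extension of $M$ is $\mathrm{OM}$. If $g+IP\le I$, then the extension of $I$ is a superinvariant. We can therefore work on $R$.

### 2.2 Piecewise Geometric Measures

**Definition 1 (Piecewise Geometric).** A *geometric term* gives mass $c\prod_j a_j^{n_j}$ to each state $(q,\,b+\sum_j n_j\omega_j)$ with $n_j\in\mathbb N$, and no mass to other states. Here $c$ and the $a_j$ are positive rationals, $b\in\mathbb N^d$, and the $\omega_j\in\mathbb N^d$ are linearly independent. A *piecewise geometric* measure is a finite sum of geometric terms.

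Up to the monomial for $q$, a term has the generating function $cX^b/\prod_j(1-a_jX^{\omega_j})$. Piecewise geometric measures are therefore rational and evidently nonnegative. They have finite mass iff all $a_j<1$. **We assume throughout that $g$ is piecewise geometric.** This covers finitely supported priors and products of geometric distributions, with rational parameters.

Every Presburger-definable set is effectively a finite disjoint union of linear sets with independent periods [7, 10, 14]. Hence piecewise geometric measures are effectively closed under restriction to such sets. They are also closed under sums, translations and positive rational multiples, and thus under $P$ and $\hat P$.

### 2.3 Communication

**Definition 2 (Communicating Loop).** A loop is *communicating* if there is an integer $K_0$ such that, for all $s,t\in R$, we have $P^n(s,t)>0$ for some $n\le K_0(1+|s-t|)$.

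A counter is *write-only* if it starts at $0$ and is never tested or decremented. A loop is *essentially communicating* if deleting its write-only counters leaves a communicating loop.

If no counter remains after the deletion, the remaining loop is a finite-state one, and the statements below about it are immediate.

Program 1 is communicating. The geometric loop of [11] and a biased random walk with an iteration counter are essentially communicating.

A constant $K_0$ can be computed for any communicating loop. Search for $K_0$ such that all pairs in $R$ at distance at most $2dT$ are connected within $K_0$ steps. For fixed $K_0$ this is a Presburger sentence. For an arbitrary pair, as long as two corresponding counters differ by at least $2T$, subtract $T$ from the larger one. By (L2) this stays in $R$, and after at most $|s-t|$ such moves the distance is at most $2dT$.

The same argument shows that *every* counter loop becomes communicating if each iteration is replaced, with arbitrarily small probability, by a uniformly random move to a running state within distance $2dT$.

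**Lemma 1 (Envelope).** *Let the loop be communicating, $0<\pi\le1$ and $L\ge K_0\log(1/\pi)$. Let $\mu\colon R\to[0,\infty]$ be neither identically $0$ nor identically $\infty$, with $\mu(t)\ge\pi\mu(s)$ whenever $P(s,t)>0$. Then $\mu$ is finite and positive, and*
$$|\log\mu(s)-\log\mu(t)|\le L(1+|s-t|).$$
*The* envelope *$u(z)=\sup_{s\in R}\bigl(\log\mu(s)-L|z-x|\bigr)$ is the least $L$-Lipschitz function above $\log\mu$, and $u\le\log\mu+L$ on $R$.*

*Proof.* Following a path from Definition 2 gives $\mu(t)\ge\pi^{K_0(1+|s-t|)}\mu(s)$. This proves the first claims. The others follow from the triangle inequality. ∎

## 3 Potentials and Certificates

Sections 3 and 4 apply to all counter loops.

**Definition 3 (Potential).** A Lipschitz function $u\colon\mathbb R^d_{\ge0}\to\mathbb R$ is a *potential of level $\lambda$*, with constant $C\ge0$, if
$$\log P^n(s,t)\le\lambda n+u(t)-u(s)+C\qquad\text{for all }n\ge0\text{ and }s,t\in R .$$

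A convex combination of potentials is a potential, with the corresponding combination of levels. By (L1), adding an $\eta$-Lipschitz function raises the level by at most $T\eta$. If the loop is communicating and $M$ is finite, then $MP\le M$ shows that the envelope of $M$ is a potential of level $0$ with constant $L$.

Call $V\colon\mathbb R^d_{\ge0}\to\mathbb R$ *conic* if it is continuous and its graph is a finite union of rational polyhedral cones. Conic functions are homogeneous, can be enumerated, and have computable Lipschitz constants.

Let $w_V(s)=2^{\lfloor V(s)\rfloor}$ for $s\in R$. Split $R$ according to the linear piece of $V$ and the residue of $x$ modulo a common denominator of the coefficients of $V$. On each part $\lfloor V\rfloor$ is affine, so $w_V$ is piecewise geometric.

**Definition 4 (Certificate).** A *certificate* is a conic function $V$, together with an integer $\ell\ge1$, such that $w_VP^\ell\le\frac12w_V$ and $g\le c\,w_V$ for some $c$.

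**Lemma 2 (Certificates).**

1. *It is decidable whether $(V,\ell)$ is a certificate.*
2. *From a certificate one can compute a rational $r>1$, a constant $C$ and a piecewise geometric $I$ such that $g+rIP\le I$ and $|\log I-V|\le C$ on $R$. In particular, $gP^n\le r^{-n}I$, and $V$ is a potential of level $-\log r$.*
3. *A conic potential $V$ of negative level with $\log g\le V+C$ is a certificate for all large $\ell$.*

*Proof.* (1) For $|s-t|\le\ell T$, both $P^\ell(s,t)$ and $\lfloor V(s)\rfloor-\lfloor V(t)\rfloor$ take finitely many values, each on a computable Presburger set. So the first condition is a Presburger sentence. For the second, refine the terms of $g$ until $w_V$ is geometric on each of them, and compare the ratios $a_j$. This also yields a rational $c$.

(2) Choose $r>1$ with $r^\ell\le\frac32$ and put $I=4c\sum_{j<\ell}r^jw_VP^j$. Then
$$rIP=I-4c\,w_V+4c\,r^\ell w_VP^\ell\le I-c\,w_V\le I-g .$$
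The bound on $\log I-V$ follows from (L1), because $V$ is Lipschitz.

(3) If the level is $\lambda<0$, then $w_VP^\ell\le\Lambda(\ell)2^{\lambda\ell+C+1}w_V$, and the factor tends to $0$. ∎

## 4 Making Potentials Piecewise Linear

For a Lipschitz function $u$ put
$$u_k(x)=u(kx)/k\quad(k=1,2,\dots),\qquad U=\limsup_{k\to\infty}u_k .$$
The upper limit does not change if $k$ ranges over the reals, so $U$ is homogeneous. All $u_k$, and hence $U$, share the Lipschitz constant of $u$. By compactness of the unit simplex,
$$u(x)\le U(x)+o(|x|).\tag{1}$$

**Theorem 1 (Linearization).** *Let $u$ be a potential of level $\lambda$ for a counter loop, and let $\eta>0$. Then there is a conic potential $V$ of level $\lambda+\eta$ with $u-C\le V\le U+\eta|x|$.*

The proof occupies the rest of this section.

### 4.1 Reduction to Faces

A *block* consists of $n\ge1$, states $s,t$ with $P^n(s,t)>0$, and a set $J$ such that $x_j,y_j\ge nT$ for all $j\in J$. Its *displacement* and *offset* are
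$$v=(y-x)_J,\qquad h=1+|x_{J^c}|+|y_{J^c}| .$$
The counters in $J$ stay above all thresholds during a block, so the block can be moved along $F_J$.

**Lemma 3 (Translation).** *Let $u$ be an $L$-Lipschitz potential of level $\lambda$ with constant $C$, and put $K=C+(2dT+1)L$. For every block and every $z\in F_J$ with $z_j\ge nT$ for $j\in J$,*
$$\log P^n(s,t)\le\lambda n+u(z+v)-u(z)+Kh .$$

*Proof.* Translate $s$ and $t$ by the same vector of $T\mathbb Z^J$, so that the $j$-th counter of $s$ lies in $[z_j,z_j+T)$ for each $j\in J$. By (L1) and (L2) this preserves $P^n(s,t)$. The new states are within $dT+|x_{J^c}|$ of $z$ and within $dT+|y_{J^c}|$ of $z+v$, respectively. Apply Definition 3 to them. ∎

Conversely, blocks control all runs.

**Lemma 4 (Blocks Suffice).** *Let $f$ be $L$-Lipschitz, and suppose that every block satisfies*
$$\log P^n(s,t)\le\lambda n+f(t)-f(s)+Kh .\tag{2}$$
*Then, for every $\eta>0$, $f$ is a potential of level $\lambda+\eta$. Its constant is computable from the loop, $\eta$, and bounds on $|\lambda|$, $L$ and $K$.*

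*If (2) is assumed only for blocks with $J\ne\emptyset$, the conclusion holds for the restriction of $P$ to $\{s:|s|>N_0\}$, for some $N_0$.*

*Proof.* We may assume that $1/\eta$ is an integer, and it suffices to obtain level $\lambda+O(\eta)$. Define the excess
$$e_n(s,t)=\log P^n(s,t)-\lambda n-f(t)+f(s).$$
It satisfies $e_n\le\beta n$ with $\beta=|\lambda|+LT$. It is also superadditive: $e_{n+m}(s,t)\ge e_n(s,s')+e_m(s',t)$.

*Fixing a skeleton.* Choose $\ell_0$ with $\log\Lambda(\ell_0)\le\eta\ell_0$. Let $P^n(s,t)>0$ and $m=\lfloor n/\ell_0\rfloor$. There are at most $\Lambda(\ell_0)^m$ possible sequences of states at the times $\ell_0,2\ell_0,\dots,m\ell_0$. Taking the one that contributes most to $P^n(s,t)$ gives $s_0=s,s_1,\dots,s_m$ with
$$e_n(s,t)\le\sum_{i<m}e_{\ell_0}(s_i,s_{i+1})+\eta n+\beta\ell_0 .\tag{3}$$

*Choosing a scale.* For $1\le k\le1/\eta$ put $b_k=(2T/\eta)^k$ and $\ell_k=b_k\ell_0$. The intervals $(\eta\ell_k,2T\ell_k]$ are disjoint. Call an index $i$ *$k$-bad* if some counter of $s_i$ lies in the $k$-th interval. Each index is $k$-bad for at most $d$ values of $k$. Hence, for some $k$, at most $d\eta(m+1)$ indices are $k$-bad. Some residue class modulo $b_k$ contains at most $d\eta(m+1)/b_k$ of them.

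Cut the skeleton at the indices in this class. This gives pieces of $\ell_k$ iterations and at most two shorter pieces. We bound their contributions to the sum in (3).

- The shorter pieces contribute at most $2\beta\ell_k$ in total.
- The full pieces with a $k$-bad endpoint contribute at most $2d\beta\eta(n+\ell_0)$ in total.
- In any other piece, a counter changes by at most $T\ell_k$. So it either exceeds $2T\ell_k$ at both ends or is at most $\eta\ell_k$ at both ends. The counters of the first kind form the set $J$ of a block with $h\le1+2d\eta\ell_k\le3d\eta\ell_k$. By superadditivity and (2), the piece contributes at most $3dK\eta\ell_k$.

Altogether,
$$e_n(s,t)\le(1+2d\beta+3dK)\,\eta n+(2d+3)\,\beta\,\ell_{1/\eta}.$$

For the last claim take $N_0=d\ell_{1/\eta}$. With the restricted kernel on the left of (3), all $s_i$ can be chosen with $|s_i|>N_0$. Then $J=\emptyset$ does not occur. ∎

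For a Lipschitz function $f$ and a vector $v$ supported in $J$, define the *least slope*
$$m_J^f(v)=\inf_{z}\ \liminf_{c\downarrow0}\frac{f(z+cv)-f(z)}c ,$$
where $z$ ranges over the relative interior of $F_J$. As a function of $v$, it has the Lipschitz constant of $f$. Integration along segments, and continuity at the boundary, give
$$f(z+cv)-f(z)\ge c\,m_J^f(v)\qquad\text{whenever }c\ge0\text{ and }z,\,z+cv\in F_J .\tag{4}$$

**Lemma 5 (Rescaling).** *Let $u$ and $K$ be as in Lemma 3.*

1. *For every $\eta>0$, all $u_k$ are potentials of level $\lambda+\eta$ with a common constant, computable as in Lemma 4.*
2. *Every block satisfies $\log P^n(s,t)\le\lambda n+m_J^U(v)+Kh$.*

*Proof.* Fix a block and put $\sigma=\log P^n(s,t)-\lambda n-Kh$.

(1) Apply Lemma 3 at the points $kx_J+iv=(k-i)x_J+iy_J$ for $0\le i<k$, and average. This gives
$$\sigma\le u_k(y_J)-u_k(x_J)\le u_k(t)-u_k(s)+Lh.$$
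Now use Lemma 4.

(2) Let $z$ lie in the relative interior of $F_J$, and let $c>0$ be small. For large $k$, Lemma 3 applies at all points $kz+iv$ with $0\le i\le kc$. Hence $u(kz+kcv)-u(kz)\ge\lfloor kc\rfloor\sigma-L|v|$. Dividing by $k$ and taking upper limits gives $U(z+cv)\ge U(z)+c\sigma$. ∎

### 4.2 Approximation on All Faces at Once

**Proposition 1.** *Let $U\colon\mathbb R^d_{\ge0}\to\mathbb R$ be homogeneous and Lipschitz, and let $\eta>0$. There is a conic $V$ such that, for all $x$, $J$ and $v$,*
$$|V(x)-U(x)|\le\eta|x|\qquad\text{and}\qquad m_J^V(v)\ge m_J^U(v)-\eta|v| .$$

*Proof.* We use induction on $d$; the case $d=0$ is trivial. Let $\eta$ be rational. It suffices to obtain errors $O(\eta)$.

*Smoothing.* Let $L$ be a Lipschitz constant of $U$. Put $\tilde U(x)=\mathbb E\,U(\xi_1x_1,\dots,\xi_dx_d)$, where the $\xi_i$ are independent and uniform on $[1,1+\eta]$. This function is homogeneous and Lipschitz, and $|\tilde U-U|\le\eta L|x|$. Scaling the coordinates preserves each face, so (4) gives $m_J^{\tilde U}(v)\ge m_J^U(v)-\eta L|v|$.

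For $x_j>0$, the value $\tilde U(x)$ is the average of a continuous function as its $j$-th argument ranges over $[x_j,(1+\eta)x_j]$. Thus $\partial_j\tilde U$ exists and is continuous on $\{x:x_j>0\}$. From now on we write $U$ for $\tilde U$.

*A tangent function.* Let $\Delta=\{x\ge0:|x|=1\}$, and fix $z\in\Delta$ with support $J$. Put $\theta=(\partial_jU(z))_{j\in J}$ and
$$H(b)=\limsup_{\zeta\downarrow0}\frac{U(z+\zeta b)-U(z)}{\zeta}\qquad(b\in F_{J^c}).$$
Then $H$ is homogeneous and Lipschitz in fewer than $d$ variables. Homogeneity of $U$ gives $\theta\cdot z=U(z)$. By continuity of the partial derivatives,
$$U(z+a+b)=U(z+b)+\theta\cdot a+o(|a|)\tag{5}$$
as $a\in\mathbb R^J$ and $b\in F_{J^c}$ tend to $0$. The compactness argument used for (1) gives $U(z+b)\le U(z)+H(b)+o(|b|)$. Hence
$$U(x)\le\theta\cdot x_J+H(x_{J^c})+o(|x-z|)\qquad(x\to z).\tag{6}$$

Now let $J'\supseteq J$, let $v$ be supported in $J'$, and put $v'=v_{J^c}$. Suppose that $b$ and $b+cv'$ lie in $F_{J'\setminus J}$. For small $\zeta>0$, apply (4) to the points $z+\zeta b$ and $z+\zeta b+\zeta cv$, and use (5). Dividing by $\zeta$ and taking upper limits gives
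$$H(b+cv')+c\,\theta\cdot v_J\ge H(b)+c\,m^U_{J'}(v).$$
Therefore
$$\theta\cdot v_J+m^H_{J'\setminus J}(v')\ge m^U_{J'}(v).\tag{7}$$

*A local piece.* Let $H'$ be a conic approximation of $H$ with error $\eta$, given by the induction hypothesis. Put
$$W(x)=\theta\cdot x_J+H'(x_{J^c})+3\eta\,\bigl|x-|x|z\bigr| .$$
Then $W(z)=U(z)$. By (6) and $|x_{J^c}|\le|x-z|$, we have $W(x)\ge U(x)+\eta|x-z|$ for all $x\in\Delta$ near $z$.

Choose a rational polytope $D_z\subseteq\Delta$ that is a neighbourhood of $z$ in $\Delta$, on which this inequality holds and on which $x_j>0$ for all $j\in J$. Interiors and boundaries are taken relative to $\Delta$.

Subtract a small positive rational multiple of $|x|$ from $W$. Then replace $\theta$ and $z$ in its formula by sufficiently close rational vectors, keeping the latter in $\Delta$. The result is a conic function $W_z$ with
$$W_z(z)<U(z),\qquad W_z>U\text{ on }\partial D_z,\qquad W_z\ge U-\eta\text{ on }D_z .$$
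It differs from $\theta\cdot x_J+H'(x_{J^c})$ by a $7\eta$-Lipschitz function. By (7),
$$m_{J'}^{W_z}(v)\ge m^U_{J'}(v)-8\eta|v|\qquad\text{for all }J'\supseteq J.\tag{8}$$

*Gluing.* The open sets $\{x\in\operatorname{int}D_z:W_z(x)<U(x)\}$ cover $\Delta$. Take a finite subcover, indexed by a set $Z$. Define
$$V(x)=\min\{W_z(x):z\in Z,\ x\in D_z\}\qquad(x\in\Delta),$$
and extend $V$ homogeneously. Then $U-\eta\le V<U$ on $\Delta$.

If $x\in\partial D_z$, then $W_z>U>V$ near $x$, so $W_z$ does not attain the minimum there. Thus, near any $x\in\Delta$, $V$ is the minimum of those $W_z$ with $x\in\operatorname{int}D_z$. It follows that $V$ is continuous, and hence conic. For each such $z$, the support of $x$ contains that of $z$. So (8) applies to every function in this minimum, and the bound passes to $V$. ∎

*Proof (of Theorem 1).* Apply Proposition 1 to $U$ and call the result $V'$. For every block, Lemma 5(2), inequality (4) and $|v|\le nT$ give
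$$\log P^n(s,t)\le(\lambda+T\eta)n+V'(y_J)-V'(x_J)+Kh .$$
Since $V'$ is Lipschitz, this implies (2) for $f=V'$, with level $\lambda+T\eta$ and a larger $K$. By Lemma 4, $V'$ is a potential of level $\lambda+(T+1)\eta$.

Then $V=V'+2\eta|x|$ has level $\lambda+(3T+1)\eta$ and satisfies $U+\eta|x|\le V\le U+3\eta|x|$. By (1), $V\ge u-C$. Starting with a smaller rational $\eta$ finishes the proof. ∎

## 5 Existence of Rational Superinvariants

**Theorem 2 (Existence Criterion).** *For an essentially communicating counter loop with a piecewise geometric prior, the following are equivalent.*

1. *The runtime has an exponential tail.*
2. *There is a piecewise geometric superinvariant of finite mass.*
3. *There is a superinvariant of finite mass whose generating function is rational, with arbitrary real coefficients.*
4. *$\mathrm{OM}(s)\le C\,2^{-\delta|s|}$ for some $\delta>0$ and all $s$.*

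We first turn exponential moments into certificates. An *exit state* is a running state from which the loop can terminate in one iteration.

**Lemma 6.** *Let the loop be essentially communicating. Let $E\neq\emptyset$ be either $R$ or the set of exit states. Suppose that $\sum_{s\in E}M_r(s)2^{\theta\cdot x}<\infty$ for some $r>1$ and $\theta\in\mathbb R^d_{\ge0}$. Then, for every $\eta>0$, there is a certificate with $V\le C-\theta\cdot x+\eta|x|$ on $E$.*

*Proof.* Write $x=(x',x'')$, where $x''$ collects the write-only counters, and split $\theta$ likewise. Put
$$\mu(q,x')=\sum_{x''}M_r(q,x',x'')\,2^{\theta''\cdot x''}.$$
We have $rM_rP\le M_r$, and $x''$ has no influence on the run. Hence
$$\mu(q',y')\ge r^nP^n(s,t)\,2^{\theta''\cdot(y''-x'')}\mu(q,x').$$
The measure $\mu$ is nonzero, and it is finite on the projection of $E$. By Lemma 1 it has an envelope $\tilde u$. The displayed inequality shows that $u(x)=\tilde u(x')-\theta''\cdot x''$ is a potential of level $-\log r$. Moreover, $\log g\le u$ on $R$, and $u\le C-\theta\cdot x$ on $E$.

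Let $s\in E$ and $J=\{j:x_j\ge T\}$. By (L2), $E$ contains $s+T\mathbb N^J$, which comes within a bounded distance of every $kx_J$. So $U(x_J)\le-\theta\cdot x_J$. As $|x-x_J|\le dT$, we obtain $U\le C-\theta\cdot x$ on $E$. Apply Theorem 1 with an error below $\min(\eta,\log r)$, and then Lemma 2(3). ∎

*Proof (of Theorem 2).* **(1)⇒(2).** The prior has an exponential moment, because it is piecewise geometric of finite mass. For small $\delta>0$, the Cauchy–Schwarz inequality and (L1) give
$$\sum_t(gP^n)(t)\,2^{\delta|t|}\le C\,|gP^n|^{1/2}\,2^{\delta Tn}.$$
Hence $\sum_sM_r(s)2^{\delta|s|}<\infty$ for some $\delta>0$ and $r>1$. Apply Lemma 6 with $E=R$ and $\eta<\delta$. The measure $I$ from Lemma 2(2) then has finite mass.

**(2)⇒(3)** is clear.

**(3)⇒(4).** Substitute a single indeterminate for all indeterminates of the superinvariant. The resulting series is rational, with nonnegative and summable coefficients. It has no pole in the closed unit disc, so its coefficients decay exponentially. The superinvariant dominates $\mathrm{OM}$.

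**(4)⇒(1).** Deleting write-only counters preserves (4) and the runtime, so assume that the loop is communicating. Let $u$ be the envelope of $M$, with $L\ge\delta$. It is a potential of level $0$, and $U\le-\delta|x|$. We show that $U/2$ satisfies (2) with a *negative* level for all blocks with $J\ne\emptyset$.

*The walk along a face.* Fix a set $J\ne\emptyset$ that occurs in some block. Let the counters in $J$ range over $\mathbb Z$, and define $P_J(s,t)=P(s+z,t+z)$ for any $z\in T\mathbb N^J$ with sufficiently large coordinates. Running states are defined in the same way. This kernel is substochastic, invariant under $T\mathbb Z^J$, and communicating with constant $K_0$. Up to translation, the positive entries of its powers are exactly the values $P^n(s,t)$ of the blocks with this $J$.

Let $\theta$ be the gradient of $U|_{F_J}$ at an interior point where it exists. Homogeneity and $U\le-\delta|x|$ give an index $j\in J$ with $|\theta_j|\ge\delta$. Since $\theta\cdot v\ge m_J^U(v)$, Lemma 5(2) gives $P_J^n(s,t)\le2^{\theta\cdot v+Kh}$. For $0<\rho<1$ and a fixed running state $s_0$, it follows that
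$$\mu(t)=\sum_{z\in T\mathbb Z^J}2^{\theta\cdot z}\sum_{n\ge0}\rho^nP_J^n(s_0+z,t)$$
is finite. Indeed, for fixed $t$ and each $n$, there are at most $\Lambda(n)$ nonzero terms, each of size $O(\rho^n)$. Also, $\mu$ is positive, $\rho\,\mu P_J\le\mu$, and $\mu(t+z)=2^{\theta\cdot z}\mu(t)$ for $z\in T\mathbb Z^J$.

*A spectral gap.* Put $D=K_0(1+T)$ and $\tilde P=\frac1{D+1}\sum_{i=0}^DP_J^i$. Both $\tilde P(s,s)$ and $\tilde P(s,s+Te_j)$ are at least $p_0=p^D/(D+1)$. For $f\in\ell^2(\mu)$, Lagrange's identity gives
$$(\tilde Pf)(s)^2\le(\tilde Pf^2)(s)-p_0^2\bigl(f(s)-f(s+Te_j)\bigr)^2 .$$
In $\ell^2(\mu)$ we have $\|f(\cdot+Te_j)\|=2^{-T\theta_j/2}\|f\|$, so
$$\|f-f(\cdot+Te_j)\|\ge(1-2^{-\delta/2})\|f\|.$$
Summing the previous inequality against $\mu$ yields
$$\|\tilde Pf\|^2\le(\rho^{-D}-\kappa)\|f\|^2,\qquad\kappa=p_0^2(1-2^{-\delta/2})^2 .$$
Choose $\rho$ with $\rho^{-D}=1+\kappa/2$. Taking for $f$ the indicator of $t$ gives
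$$\tilde P^k(s,t)\le(1-\kappa/2)^{k/2}\sqrt{\mu(t)/\mu(s)}.$$

A walk from $0$ with steps uniform on $\{0,\dots,D\}$ hits $n$ with probability at least $1/(D+1)$, and needs at least $n/D$ steps to do so. Hence $P_J^n\le(D+1)\sum_{k\ge n/D}\tilde P^k$.

To bound $\mu(t)/\mu(s)$, translate $t$ back by a vector of $T\mathbb Z^J$ within distance $dT$ of $v$. The path argument of Lemma 1, with $\pi=\rho p$, then gives $\log(\mu(t)/\mu(s))\le\theta\cdot v+Ch$. Therefore every block with this $J$ satisfies
$$\log P^n(s,t)\le-cn+\tfrac12\,\theta\cdot v+Ch ,$$
where $c>0$ and $C$ do not depend on $\theta$. As $U$ is Lipschitz, the infimum of $\theta\cdot v$ over its gradients on $F_J$ is at most $U(y_J)-U(x_J)$. This proves (2) for $U/2$ with level $-c$.

*Returning to a finite set.* The second part of Lemma 4, together with $U\le0$, gives a finite set $S_0\subseteq R$ such that
$$\Pr\nolimits_s[\text{the run stays in }R\setminus S_0\text{ for }n\text{ iterations}]\le C\Lambda(n)\,2^{-cn/2}\,2^{-U(s)/2}.$$
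The last factor is $g$-integrable, because $g\le M\le2^{U+o(|x|)}$ and $U\le-\delta|x|$. So the time needed to leave $R\setminus S_0$ has an exponential tail, both under $g$ and from each fixed state.

Since $M$ has finite mass, an exit state exists. By communication there is an $m$ such that the loop terminates within $m$ iterations with positive probability from every state of $S_0$. Let a *round* consist of $m$ iterations followed by the wait until the run is outside $R\setminus S_0$. For $r>1$ close to $1$, the expectations $\mathbb E_s[r^{\text{length of round}}]$ are finite for $s\in S_0$, and dominated convergence gives
$$\max_{s\in S_0}\mathbb E_s\bigl[r^{\text{length of round}};\ \text{still running at its end}\bigr]<1 .$$
Summing over the number of rounds shows that $\mathbb E[r^\tau]<\infty$. ∎

The proof also makes condition (1) semi-decidable for these loops: enumerate certificates until Lemma 2 produces a measure $I$ of finite mass. This search also returns an $r>1$ with $\Pr[\tau>n]=O(r^{-n})$.

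## 6 Inference

### 6.1 Two-Sided Bounds

**Theorem 3 (Two-Sided Inference).** *There is an algorithm with the following behaviour. Its input is a communicating counter loop, a piecewise geometric prior under which the runtime has an exponential tail, and a rational $\varepsilon>0$. It outputs piecewise geometric measures $A$ and $B$ of finite mass such that $B$ is a superinvariant and*
$$A(s)\le\mathrm{OM}(s)\le B(s)\le(1+\varepsilon)^{1+|s|}A(s)\qquad\text{for all states }s .$$

Theorem 1 will provide nearly optimal certificates. The remaining difficulty is to *recognize* one, since near-optimality concerns infinitely many states. We show that it suffices to test the points of a single norm $N$.

*Proof.* We obtain the factor $2^{5(1+T)\varepsilon(1+|s|)}$, which suffices after decreasing $\varepsilon$. Assume $\varepsilon<1$. All constants $C$ in the displayed inequalities of this proof are computable and independent of $k$.

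*Step 1: a first certificate.* Enumerate until a certificate $V_0$ is found. One exists by the proof of Theorem 2. Lemma 2 gives a rational $\delta>0$ such that $V_0$ has level $-\delta$ and
$$(gP^n)(t)\le2^{-\delta n+V_0(t)+C}.\tag{9}$$
Let $u$ be the envelope of $M$, for an integer $L\ge1$ that is also a Lipschitz constant of $V_0$. Unrolling the loop approximates $u(z)$ from below at every $z\in\mathbb N^d$.

*Step 2: comparison across scales.* We claim that there is a computable $C_\varepsilon$ with
$$u(z)\le u_k(z)+\varepsilon|z|+C_\varepsilon\qquad\text{for all }z\in\mathbb R^d_{\ge0}\text{ and }k\ge1.\tag{10}$$

Let $g(s)>0$. Write $s=(q,b+\sum n_j\omega_j)$ in the term of $g$ that is largest at $s$. The state $(q,b+k\sum n_j\omega_j)$ is within distance $k|b|$ of $kx$ and has prior mass at least $c\prod a_j^{kn_j}$. Since $u\ge\log g$, it follows that $\log g(s)\le u_k(s)+C$.

Combine this with Lemma 5(1), and sum over the at most $\Lambda(n)$ possible starting states. For every rational $\eta>0$ we obtain
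$$(gP^n)(t)\le2^{2\eta n+u_k(t)+C}.\tag{11}$$
Put $\alpha=\varepsilon/(2L)$ and $\eta=\alpha\delta/4$. Take the geometric mean of (11) and (9) with weights $1-\alpha$ and $\alpha$. The result is summable over $n$, so
$$\log M\le(1-\alpha)u_k+\alpha V_0+C\qquad\text{on }R .$$
The right side is $L$-Lipschitz and therefore bounds the envelope $u$ everywhere. Finally, $V_0(z)-u_k(z)\le2L|z|+\max(0,-u(0))$. This proves (10).

The function $\liminf_ku_k$ is homogeneous. By (10) it is at least $U-\varepsilon|z|$, for every $\varepsilon>0$. So $u_k\to U$, uniformly on the simplex, and
$$u(z)=U(z)+o(|z|).\tag{12}$$

*Step 3: the search.* Search, by dovetailing, for a certificate $V$ with Lipschitz constant $L_V$ and an integer $N$ such that
$$\varepsilon N\ge\max\{C_\varepsilon,\ d(L+L_V)\}\qquad\text{and}\qquad u(z)>V(z)-\varepsilon N\ \text{ for all }z\in\mathbb N^d\text{ with }|z|=N .$$
These conditions are semi-decidable.

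To see that the search succeeds, let $\alpha'>0$ be small. The function $(1-\alpha')u+\alpha'V_0$ is a potential of level $-\alpha'\delta$ and dominates $\log g$ up to a constant. Theorem 1 and Lemma 2(3) turn it into a certificate with $V\le U+\frac\varepsilon2|x|$. By (12), this certificate passes the test for all large $N$.

Now let $V$ and $N$ be the result of the search, and let $x\in\mathbb N^d\setminus\{0\}$. Put $k=\lceil|x|/N\rceil$. Round $Nx/|x|$ to a point $z\in\mathbb N^d$ with $|z|=N$, moving it by at most $d$. Then $|kz-x|\le kd+N$. By (10) and the test, $u(kz)\ge V(kz)-3\varepsilon kN$. Hence
$$u(x)-V(x)\ge-3\varepsilon kN-(L+L_V)(kd+N)\ge-4\varepsilon|x|-C .$$
After increasing $C$, the resulting bound also holds at $x=0$. Let $I$ be the measure that Lemma 2 computes from $V$. For a computable integer $C$ we now have
$$2^{V-4\varepsilon|x|-C}\le M\le I\le2^{V+C}\qquad\text{on }R.\tag{13}$$

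*Step 4: removing the constants.* Put $A_m=\sum_{n<m}gP^n$ and $B_m=A_m+IP^m$. From $g+rIP\le I$ we get $g+B_mP\le B_m\le I$ and $IP^m\le r^{-m}I$. So $A_m$ and $B_m$ converge pointwise to $M$, which is positive on $R$.

Take $C$ from (13), and choose $N'$ with $\varepsilon N'\ge2C+1$. Find $m$ with $B_m\le2^\varepsilon A_m$ on the finitely many running states with $|s|\le N'$. On $R$, define $B=B_m$ and
$$A(s)=\begin{cases}A_m(s)&\text{if }|s|\le N',\\[2pt] 2^{\lfloor V(s)-4\varepsilon|s|\rfloor-C}&\text{otherwise.}\end{cases}$$
Both measures are piecewise geometric, and $A\le M\le B\le2^{5\varepsilon(1+|s|)}A$ on $R$. By (L1), their extensions satisfy the bound announced at the start of the proof.

By Theorem 2(4), $B$ has finite mass once $\varepsilon$ is small enough. Finiteness of the mass is decidable, so we halve $\varepsilon$ until it holds. ∎

### 6.2 Tail Rates

Fix a counter $x_i$. For a finite measure $\mu$ put $\gamma(\mu)=\limsup_n\mu(x_i\ge n)^{1/n}$. The *tail rate* $\gamma$ of $x_i$ is this quantity for the posterior. It is the infimum of all $\gamma'>0$ such that $\Pr[x_i\ge n]=O(\gamma'^{\,n})$ on termination.

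**Theorem 4 (Tail Rates).** *Consider an essentially communicating counter loop with a piecewise geometric prior and an exponential runtime tail. Let $x_i$ be any of its counters, possibly write-only.*

1. *The tail rate $\gamma$ of $x_i$ can be computed to any given precision.*
2. *For every $\gamma'>\gamma$, some piecewise geometric superinvariant gives mass $O(\gamma'^{\,n})$ to the terminal states with $x_i\ge n$.*

*Proof.* (1) Suppose first that $x_i$ is not write-only. Delete the write-only counters, apply Theorem 3, and restrict $A$ and $B$ to the terminal states. Then $\gamma(A)\le\gamma\le\gamma(B)$. Both bounds are computable: each is the maximum of $a_j^{1/(\omega_j)_i}$ over all terms and all periods with $(\omega_j)_i>0$, or $0$ if there are none.

Take $\delta$ from Theorem 2(4), and split the states according to whether $|s|\le Dn$. For every $D>0$ and all small $\varepsilon$, this gives
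$$\gamma(B)\le\max\{(1+\varepsilon)^D\gamma(A),\ 2^{-\delta D/2}\}.$$
So $\gamma(B)-\gamma(A)\to0$ as $\varepsilon\to0$. Decrease $\varepsilon$ until the gap is small enough.

Now let $x_i$ be write-only, and let $0<\varepsilon<1$ be the required precision. Delete the other write-only counters. Modify the loop so that each iteration, with probability $\nu$, increments or decrements $x_i$ by a fair coin flip *instead of* running the body. The new loop is communicating: one can follow a path for the other variables and then correct $x_i$ by unit steps.

Couple the two loops by using the same choices in the body, and let $F$ count the extra iterations. The final values of $x_i$ differ by at most $F$. Compute $r>1$ with $\Pr[\tau>n]=O(r^{-n})$. If $\tau\le Dn$ and $F\ge\varepsilon n$, then at least $\varepsilon n$ of the first $(D+1)n$ iterations are extra ones. Hence, for every integer $D\ge1$,
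$$\Pr[F\ge\varepsilon n]\le O(r^{-Dn})+2^{(D+1)n}\nu^{\varepsilon n}.$$
Choose $D$, and then a rational $\nu>0$, so that the right side is $O(\varepsilon^n)$.

The new runtime $\tau+F$ has an exponential tail, so the new tail rate $\gamma_\nu$ is computable by the first case. The coupling gives $\gamma\le\max\{\gamma_\nu^{1-\varepsilon},\varepsilon\}$, and the same with $\gamma$ and $\gamma_\nu$ exchanged. Since $a^{1-\varepsilon}\le a+\varepsilon$ on $[0,1]$, we conclude that $|\gamma-\gamma_\nu|\le\varepsilon$.

(2) Let $x$ denote the final counter vector. Both $\tau$ and $|x|$ have exponential moments. In particular $\gamma<1$, and we may assume $\gamma'<1$. Put $Z=1/\gamma'$. Then $\mathbb E[\tilde Z^{x_i}]<\infty$ for some $\tilde Z>Z$. Hölder's inequality gives $r>1$ with $\mathbb E[r^{\tau+|x|}Z^{x_i}]<\infty$.

Define $\theta$ by $2^{\theta\cdot x}=r^{|x|}Z^{x_i}$, and let $E$ be the set of exit states. From an exit state the loop terminates with probability at least $p$, moving the counters by at most $T$. Hence $\sum_{s\in E}M_r(s)2^{\theta\cdot x}<\infty$.

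Lemma 6 with $\eta<\log r$, followed by Lemma 2, gives a piecewise geometric $I$ with $g+IP\le I$ and $\sum_{s\in E}I(s)Z^{x_i}<\infty$. Then $Z^{x_i}$ is integrable over the terminal part of the extension of $I$. Markov's inequality finishes the proof. ∎

### 6.3 Limits

**Proposition 2.** *No measure with a rational generating function lies between two positive multiples of the posterior of Program 1.*

*Proof.* Let $m_n$ be the expected number of visits to the running state $(x_1,x_2)=(n,1)$. The posterior mass of $(n,0)$ is $m_n/5$.

Consider the same walk with $x_1\in\mathbb Z$ unconstrained. Let $G_n$ be its expected number of visits to $(n,1)$ when started at $(0,1)$. The reflection principle gives $m_n=G_{n-1}-G_{n+1}$.

Put $w=X+1/X$ for $X>0$. By a first-step decomposition, $G(X)=\sum_{n\in\mathbb Z}G_nX^n$ is the least nonnegative solution of $G=1+wG/5+G^2/25$. For $w\le3$ this gives
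$$G=\tfrac52\Bigl(5-w-\sqrt{(3-w)(7-w)}\Bigr).$$
So $G$ converges at $X_0=(3+\sqrt5)/2$ and has a branch point there.

The series $\sum_{n\ge1}m_nX^n$ is the positive part of $(X-1/X)G(X)$, whose negative part is analytic at $X_0$. It therefore has radius of convergence $X_0$ and converges at $X_0$. A series whose coefficients are within constant factors of $m_n$ has both properties too. It cannot be rational, since a rational series has a pole on its circle of convergence. Setting the indeterminates of $x_2$ and $f$ to zero preserves rationality, so the claim follows. ∎

Thus the factor in Theorem 3 cannot be replaced by any constant. Nor can communication be dropped.

**Proposition 3.** *For general counter loops with $\Pr[\tau>n]\le2^{-n}$, the tail rate cannot be computed to within $1/5$.*

*Proof.* Given a two-counter machine, let each iteration terminate with probability $1/2$. Otherwise it simulates one step of the machine or, if the machine has halted, increments a fresh counter. The tail rate of this counter is $1/2$ if the machine halts and $0$ if it does not. ∎

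## 7 Related Work

Our starting point is the work of Haase et al. [11], which combines the occupation measures of Sharir, Pnueli and Hart [17] with rational generating functions. We compare with four further lines of work.

**Exact Inference.** Chen et al. [3] verify loops against loop-free specifications. Yang et al. [18] give a positivity-free proof rule that is complete *relative to* the existence of a nonnegative rational fixed point of finite mass. Ma et al. [15] adapt rational synthesis to kernels that cover all inputs at once. These methods handle statements that we exclude, such as i.i.d. sums, but they cannot return a posterior that is not rational. Boreale et al. [2] analyse runtime distributions algebraically for one-counter programs.

**Guaranteed Bounds.** The closest method is that of Zaiser, Murawski and Ong [19], who bound posteriors by eventually geometric distributions. They give necessary conditions and sufficient conditions for their bounds to exist, and prove convergence under unrolling. They also note that their domain cannot express correlations between tails, which can cause imprecise tail bounds or failure. The condition $w_VP^\ell\le\frac12w_V$ is a multi-step form of their contraction invariants, and Step 4 above uses unrolling as they do. For our class of loops, we obtain an exact existence criterion and convergence of the decay rate itself.

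**Random Walks in Orthants.** Communication conditions and walks along faces come from the large deviation theory of Dupuis and Ellis [4] and Ignatiouk-Robert [12]. Logarithmic asymptotics such as (12) are familiar there. Our contribution is their effective description by rational inductive bounds, together with Theorem 2. Gamarnik [8] shows that stationary large deviation rates of general constrained walks cannot be computed, even when a Lyapunov function is given. Proposition 3 is a simple analogue of his result.

**Piecewise Linear Certificates.** Dupuis and Wang [5] use minima of affine subsolutions for importance sampling. Converse Lyapunov theorems are known for the fluid paths of reflected Brownian motion [6] and for deterministic conewise linear systems [9]. Several of our steps adapt known devices. Smoothing along faces resembles tangential regularization for stratified Hamilton–Jacobi equations [1]. The gluing in Proposition 1 is the bump construction of Perron's method [13]. Separating small from large counters goes back to Rackoff [16].

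## 8 Conclusion

For communicating counter loops with piecewise geometric priors, rational superinvariants prove finite expected runtime exactly when the runtime has an exponential tail. In that case they also describe the posterior up to an arbitrarily small error in the exponent, and such a description can be computed in every dimension.

Three questions remain open. The first is how large certificates must be as a function of $d$ and $1/\varepsilon$, since our compactness argument gives no bound. The second is whether the results extend to resets and i.i.d. sums, which violate (L1). The third is which closed forms could play the same role when the expected runtime is finite but its tail is not exponential.
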